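# Ergodic dynamic programming under partial observations: a capacity threshold and an exact exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when stability of a controlled Markov process under open loop controls suffices for the dynamic programming equation of ergodic control under partial observations. Time is discrete, the control space is compact, the cost is bounded and continuous, and the transition kernel is continuous in total variation. The answer involves two constants of the memoryless sensor $Q$: its capacity $\mathsf C=\inf_\eta\sup_a D(Q_a\|\eta)$ and its reverse radius $\mathsf R=\inf_\eta\sup_a D(\eta\|Q_a)$. For a finite input alphabet, the equation is solvable for every open loop ergodic plant with a Lyapunov function decaying at rate $\lambda$ if and only if $\mathsf C<\lambda$ and $\mathsf R<\infty$. When $\mathsf R<\infty$, the worst case oscillation of the solution over plants with open loop mixing time $m$ is $\exp\{(\mathsf R+o(1))m\}$. Apart from the case $\mathsf C=\lambda$, both results are also proved for bounded signals in Gaussian noise.

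## 1. Introduction

Borkar and Budhiraja (2004) approached ergodic control of a partially observed Markov process through the principle that the control problem forgets its initial law as fast as the hidden process forgets its initial state. Their vanishing discount argument bounds differences of discounted values by the mean coupling time of two copies of the hidden process. The observations enter only through qualitative assumptions. The aim of this paper is to determine how they really enter.

We fix a memoryless *sensor*, which turns a letter $a$ into an observation with law $Q_a$, and let the controlled process, or *plant*, vary. Stability is assumed only under open loop controls, so that it is a property of the plant alone. With $D$ denoting relative entropy, put

$$\mathsf C=\inf_\eta\sup_a D(Q_a\|\eta),\qquad \mathsf R=\inf_\eta\sup_a D(\eta\|Q_a). \tag{1}$$

The first constant is Shannon's capacity. For finite alphabets, the second is the zero rate value of the sphere packing exponent (Shannon et al., 1967), recently studied as the 'umlaut information' by Girardi et al. (2025). For a finite input alphabet, and under the standing assumptions of Section 2, we prove the following.

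1. The dynamic programming equation is solvable for every open loop ergodic plant with a Lyapunov function decaying at rate $\lambda$ if and only if $\mathsf C<\lambda$ and $\mathsf R<\infty$ (Theorem 4.2). Solutions are required to grow no faster than the Lyapunov function.
2. Let $\mathscr H(m)$ be the worst case oscillation of the solution over plants with open loop mixing time $m$. Then $m^{-1}\log\mathscr H(m)\to\mathsf R$ (Theorem 4.3).
3. For every informative sensor with $\mathsf R<\infty$, the oscillation can be exponential in $m$ even when two independent copies of the plant meet in mean time $17m$ under every common control (Proposition 5.4).

Thus the above principle is qualitatively correct for mixing plants exactly when $\mathsf R<\infty$, but the linear estimate has to be replaced by an exponential one.

The study of this equation goes back to Platzman (1980). Runggaldier and Stettner (1994) assumed uniformly comparable transition probabilities. Hsu et al. (2006) and Hsu (2026) treat finite models under accessibility conditions on the filter. Demirci et al. (2024) treat compact state spaces under a one-step contraction condition involving both plant and sensor. The coupling method was developed in Borkar (2000, 2003); a gap in its finite state version was pointed out, and a correction given, in Borkar (2007). We use none of these coupling estimates. Open loop mixing is the hypothesis of Chatterjee et al. (2024) for problems without observations; see Chatterjee et al. (2026) for the difficulties that observations cause. In the uncontrolled case, the filter of an ergodic signal may fail to forget (Kaijser, 1975), though it does forget for nondegenerate observations (van Handel, 2009). The results on control just cited give sufficient conditions. We know of no earlier characterization of the sensors for which open loop stability is enough, nor of the exponent.

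Our replacement for coupling is simple. A badly placed controller runs the optimal strategy of a well placed one on *fictitious* observations, drawn independently from a law $\eta$. The resulting control is open loop, so the plant forgets where it started. The well placed controller could also have received these observations, at a likelihood cost of about $e^{-\mathsf Rm}$. The situation they lead to therefore cannot be too bad.

Several ingredients are borrowed. The use of concavity at a minimizing law is in the spirit of Platzman (1980) and Hsu et al. (2006). The weight in Lemma 3.3 follows Hairer and Mattingly (2011), and its square root form follows Hairer et al. (2011). Relative entropy was used as a Lyapunov function for the filter by Clark et al. (1999). The example behind the capacity threshold is a version of Kelly's (1956) gambler. The threshold may be viewed as a counterpart of the data rate theorems (e.g., Tatikonda and Mitter, 2004), with feedback now destabilizing a stable plant. We do not treat continuous time, or the subgeometric Lyapunov conditions allowed in Borkar and Budhiraja (2004).

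Section 2 describes the model. Section 3 derives estimates that are uniform in the discount factor. Section 4 contains the main theorems, and Section 5 the examples that make them sharp. Two facts about sensors are proved in Appendix A.

## 2. The control problem

Write $\mathscr P(S)$ for the probability measures on a Polish space $S$, with the weak topology. For finite measures, $\mu(f)=\int f\,d\mu$, $|\mu|=\mu(1)$, $\mu\wedge\nu$ is the largest common minorant, and $(\mu-\nu)^+=\mu-\mu\wedge\nu$. For probability measures, $\|\mu-\nu\|=1-|\mu\wedge\nu|$. Also, $\operatorname{osc}f=\sup f-\inf f$.

A *sensor* is a Borel kernel $a\mapsto Q_a$ from a Polish input alphabet $A$ to a Polish observation space $W$. A *plant* consists of a Polish state space $S$, a compact metric control space $U$, a transition kernel $P$, a Borel read-out $g:S\times U\times S\to A$, and a continuous cost $k:S\times U\to[0,1]$. Given the past, with state $X_n=x$ and control $Z_n=u$, the next state and observation $(X_{n+1},Y_{n+1})$ have law

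$$p(x,u,dz,dy)=P(x,u,dz)\,Q_{g(x,u,z)}(dy). \tag{2}$$

We always assume that $p$ is continuous in $(x,u)$ in total variation. If $g$ depends only on $z$, this is a condition on $P$ alone.

A *strategy* $\sigma$ is a sequence of Borel maps $Z_n=\sigma_n(Y_1,\dots,Y_n)$. Independent randomization would change none of the values below. The aim is to minimize

$$\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}E[k(X_i,Z_i)]. \tag{3}$$

The conditional law $\pi_n$ of $X_n$ given $Y_1,\dots,Y_n$ is a controlled Markov chain. Denote its kernel by $\phi$ and put $\bar k(\pi,u)=\pi(k(\cdot,u))$. The dynamic programming equation is

$$V(\pi)=\min_u\Big[\bar k(\pi,u)-\beta+\int V(\pi')\,\phi(\pi,u,d\pi')\Big]. \tag{4}$$

Let $P^n_{\mathbf u}$ be the $n$-step kernel of the plant under a deterministic control sequence $\mathbf u$. For $\lambda>0$, call the plant *$\lambda$-stable* if it comes with a Borel function $\mathscr V\ge1$ and a constant $K\ge 1$ such that

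$$P^n_{\mathbf u}\mathscr V\le K(e^{-\lambda n}\mathscr V+1)\quad\text{for all }n,\mathbf u, \tag{5}$$

$$\lim_{n\to\infty}\ \sup_{\mathbf u}\ \sup_{\mathscr V(x),\mathscr V(x')\le r}\|P^n_{\mathbf u}(x,\cdot)-P^n_{\mathbf u}(x',\cdot)\|=0\quad\text{for all }r. \tag{6}$$

The set $\mathscr P_{\mathscr V}=\{\pi:\pi(\mathscr V)<\infty\}$ is then invariant under $\phi$. We call (4) *solvable* if it holds on $\mathscr P_{\mathscr V}$ for some $\beta$ and some Borel $V$ with $\sup_\pi|V(\pi)|/\pi(\mathscr V)<\infty$.

Call the plant *$m$-mixing* if $\|P^m_{\mathbf u}(x,\cdot)-P^m_{\mathbf u}(x',\cdot)\|\le1/2$ for all $\mathbf u,x,x'$. Such a plant is $\lambda$-stable for every $\lambda$, with $\mathscr V=1$.

For infinite input alphabets we sometimes need the following regularity conditions.

**(R1)** For some $\eta_0\in\mathscr P(W)$ and $t_0>0$, all $Q_a\ll\eta_0$ and $\sup_a\int(dQ_a/d\eta_0)^{1+t_0}d\eta_0<\infty$.

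**(R2)** For each $c>\mathsf R$ there is an $\eta$ with $\sup_aD(\eta\|Q_a)<c$ such that the functions $\log(d\eta/dQ_a)$, $a\in A$, are uniformly $\eta$-integrable.

Both hold automatically when $A$ is finite. By Kemperman (1974), $\mathsf C$ is the supremum of the mutual information $I(\nu)$ between input and output over finitely supported input laws $\nu$. The supremum is attained when $A$ is finite.

Given $\eta\in\mathscr P(W)$, let $\mathsf P^0$ be the law of the process when $Q_a$ is replaced by $\eta$ in (2), and let $E^0$ be its expectation. Under $\mathsf P^0$ the observations are i.i.d. with law $\eta$. Conditionally on them, the plant runs in open loop. Write $\xi_n=g(X_{n-1},Z_{n-1},X_n)$ for the $n$th input letter.

The vanishing discount argument will use three properties, stated for a Borel function $\mathscr W\ge1$ on $S$.

**(A1)** There are $b\ge1$ and $\gamma\in(0,1)$ with $E^\sigma_x[\mathscr W(X_n)]\le b(\gamma^n\mathscr W(x)+1)$ for all $n,x,\sigma$.

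**(A2)** Condition (6) holds with $\mathscr W$ in place of $\mathscr V$.

**(A3)** There is an $\eta$ with $\eta\ll Q_a$ for all $a$ such that a jointly Borel version $\ell(a,y)$ of $\log(d\eta/dQ_a)(y)$ satisfies, for each $r$,
$$\lim_{t\to\infty}\ \sup_{\mathscr W(x)\le r,\ u}\iint 1\{\ell(g(x,u,z),y)>t\}\,P(x,u,dz)\,\eta(dy)=0 .$$

**Lemma 2.1.** (i) *If $\mathsf R<\infty$, then* (A3) *holds.*

(ii) *If the plant is $\lambda$-stable,* (R1) *holds and $\mathsf C<\lambda$, then* (A1) *and* (A2) *hold with $\mathscr W=\mathscr V^s$ for some $s\in(0,1)$.*

**Proof.** (i) Since $t\log t\ge-1$,

$$\int\ell(a,y)^+\eta(dy)\le D(\eta\|Q_a)+1. \tag{7}$$

Choose $\eta$ so that the right side is bounded in $a$, and use Markov's inequality.

(ii) By Lemma A.1 there are $\eta$, $t>0$ and $c\in(0,\lambda)$ with $\int(dQ_a/d\eta)^{1+t}d\eta\le e^{tc}$ for all $a$. For this $\eta$, the density of the true law with respect to $\mathsf P^0$ up to time $n$ is $\Lambda_n=\prod_{i\le n}(dQ_{\xi_i}/d\eta)(Y_i)$. Successive conditioning gives $E^0[\Lambda_n^{1+t}]\le e^{tcn}$. Put $s=t/(1+t)$ and $\mathscr W=\mathscr V^s$. Hölder's inequality and (5) give

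$$E^\sigma_x[\mathscr W(X_n)]\le e^{scn}\big(E^0[\mathscr V(X_n)]\big)^s\le K^se^{-s(\lambda-c)n}\mathscr W(x)+K^se^{scn}.$$

Fix $n_0$ for which the coefficient of $\mathscr W(x)$ is at most $1/2$. Given the past, the continuation of a strategy is again a strategy. We may therefore iterate over blocks of length $n_0$ and apply the same bound to the last incomplete block. This proves (A1), and (A2) is (6). $\square$

**Remark.** Properties (A1)–(A3) also hold in the model of Borkar and Budhiraja (2004), where $p$ has a positive continuous density, whenever a one-step geometric drift inequality holds with a continuous inf-compact $\mathscr W\ge1$. Take $A=S\times U\times S$ and $g$ the identity. Iterating the drift inequality gives (A1). By Hairer and Mattingly (2011), the kernels $P(\cdot,u,\cdot)$ contract a common weighted variation norm at a common rate, which gives (A2). Tightness and the continuity of $\ell$ give (A3).

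## 3. The vanishing discount limit

Put $\pi p_u=\int p(x,u,\cdot)\,\pi(dx)$. By Skorokhod's representation theorem,

$$(\pi^j,u^j)\to(\pi,u)\quad\Longrightarrow\quad\|\pi^jp_{u^j}-\pi p_u\|\to0. \tag{8}$$

Continuity of $p$ in total variation also makes $\phi$ weakly continuous (Feinberg et al., 2022). By standard theory (Bertsekas and Shreve, 1978), the value $V_\alpha$ for the discount factor $\alpha\in(0,1)$ is then continuous and satisfies

$$V_\alpha(\pi)=\min_u\Big[\bar k(\pi,u)+\alpha\int V_\alpha(\pi')\,\phi(\pi,u,d\pi')\Big]. \tag{9}$$

A Borel minimizer, applied to the filter started at $\pi$, is optimal. We call this the optimal strategy for $\pi$, and for any multiple of $\pi$.

Let $J^\sigma(x)$ be the discounted cost of $\sigma$ from $x$. The formula $V_\alpha(\mu)=\inf_\sigma\mu(J^\sigma)$ extends $V_\alpha$ to a positively homogeneous, superadditive function on finite measures. For a homogeneous function $h$ and a finite measure $M(dz,dy)=M_y(dz)\,\zeta(dy)$ on $S\times W^n$, define

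$$h[M]=\int h(M_y)\,\zeta(dy).$$

This does not depend on the choice of $\zeta$. If $h$ is superadditive, so is $h[\cdot]$. If $h$ is also nonnegative, both are monotone.

Let $\Gamma(x)=\Gamma^\sigma_n(x)$ be the law of $(X_n,Y_1,\dots,Y_n)$ from $X_0=x$ under $\sigma$. Let $\Gamma^0(x)$ be the corresponding law under $\mathsf P^0$, with $\eta$ as in (A3). Up to time $n$, the density of $\mathsf P^0$ with respect to the true law is $\exp\sum_{i\le n}\ell(\xi_i,Y_i)$. Hence, for $T\ge1$,

$$|(\Gamma^0(x)-T\Gamma(x))^+|\le\mathsf P^0_x\Big(\sum_{i=1}^n\ell(\xi_i,Y_i)>\log T\Big). \tag{10}$$

**Lemma 3.1.** *Let $h(\cdot)=V_\alpha(\cdot)-\kappa|\cdot|$, where $0\le\kappa\le(1-\alpha)^{-1}$. Let $\mu,\rho$ be finite measures, $\pi\in\mathscr P(S)$, and $\sigma$ the optimal strategy for $\mu$. Then*

(a) $h[\mu\Gamma]\le h(\mu)+n|\mu|$;

(b) $h(\pi)\le n+h[\pi\Gamma]$ *and* $h(\pi)\le n+h[\pi\Gamma^0]$;

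(c) $h(\mu+\rho)-h(\mu)\le n|\rho|+\big(h[\mu\Gamma+\rho\Gamma]-h[\mu\Gamma]\big)^+$.

**Proof.** For any strategy, let $J_n(x)\in[0,n]$ be its discounted cost over $n$ steps. Iterating (9) gives

$$V_\alpha(\nu)\le\nu(J_n)+\alpha^nV_\alpha[\nu\Gamma]$$

for every finite measure $\nu$, with equality if the strategy is the optimal one for $\nu$. Since $0\le V_\alpha[\nu\Gamma]\le|\nu|/(1-\alpha)$, we obtain (a) and the first part of (b). Subtracting the equality for $\mu$ from the inequality for $\mu+\rho$ gives (c).

For an open loop control $\mathbf u$, the same inequality and concavity give $h(\pi)\le n+h(\pi P^n_{\mathbf u})$. Take for $\mathbf u$ the response of $\sigma$ to $y\in W^n$, and integrate with respect to $\eta^{\otimes n}(dy)$. This is the second part of (b). $\square$

In the next three lemmas we assume (A1)–(A3), put $w=\sqrt{\mathscr W}$, and consider only measures that integrate $w$.

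**Lemma 3.2.** *For each $\varepsilon\in(0,1)$ there are $n,T\ge1$ such that, for all $\sigma,x,x'$, both $\Gamma w$ and $\Gamma^0w$ are at most $w/2+b$, and*

$$(\Gamma^0(x)-T\Gamma(x'))^+(w)\le\varepsilon\,(w(x)+w(x')). \tag{11}$$

**Proof.** Since $\mathsf P^0$ is a mixture of open loop laws, (A1) holds for it too. By Jensen's inequality, $\Gamma w$ and $\Gamma^0w$ are at most $b(\gamma^{n/2}w+1)$, which is at most $\varepsilon w/2+b$ for large $n$. This also proves (11) when $w(x)+w(x')\ge r:=2b/\varepsilon$.

Otherwise $\mathscr W(x),\mathscr W(x')\le r^2$. By the Cauchy–Schwarz inequality, the square of the left side of (11) is at most

$$b(r^2+1)\Big(\|\Gamma^0(x)-\Gamma^0(x')\|+|(\Gamma^0(x')-T\Gamma(x'))^+|\Big).$$

The first term in parentheses is uniformly small for large $n$, by (A2). Fix such an $n$. For any $r'$ we have $\mathsf P^0_{x'}(\max_{i<n}\mathscr W(X_i)>r')\le nb(r^2+1)/r'$. Together with (A3) and (10), this shows that the second term tends to zero uniformly as $T\to\infty$. $\square$

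Fix $x_*\in S$ and put

$$h_\alpha(\mu)=V_\alpha(\mu)-V_\alpha(\delta_{x_*})|\mu|,\qquad H_\alpha=\sup_{\pi}\frac{|h_\alpha(\pi)|}{\pi(w)}<\infty .$$

We drop the subscript $\alpha$ in the proofs.

**Lemma 3.3.** *There is a constant $K_1$, independent of $\alpha$, such that for all measures $M\le M'$ on $S\times W^j$, $j\ge0$,*

$$-H_\alpha\,(M'-M)(w)\le h_\alpha[M']-h_\alpha[M]\le K_1(1+H_\alpha)\sqrt{(M'-M)(w)\,M'(w)}. \tag{12}$$

**Proof.** The lower bound follows from superadditivity. For the upper bound, let $B=\{w\le22b\}$ and take $n,T$ from Lemma 3.2 with $\varepsilon=1/(176b)$. For $x,x'\in B$, each of $T\Gamma(x)$ and $T\Gamma(x')$ dominates $\Gamma^0(x)$ up to mass $1/4$. Hence

$$|\Gamma(x)\wedge\Gamma(x')|\ge\delta:=1/(2T),\qquad x,x'\in B. \tag{13}$$

Put $c=\delta/22$ and $\omega=1+cw/b$. Then $cw/b\le\omega\le2w$, and $\omega\le2$ on $B$. From $\Gamma\omega\le\omega+c-cw/(2b)$ and $c\le 1/22$ we get

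$$\Gamma\omega\le(1+c)\omega\ \text{ on }S,\qquad\Gamma\omega\le(1-5c)\omega\ \text{ off }B. \tag{14}$$

With $H'=bH/c$ we have $|h[M]|\le H'M(\omega)$. Let $L\ge 0$ be the least constant such that

$$h(\pi)-h(\mu)\le L\sqrt{\rho(\omega)\pi(\omega)} \tag{15}$$

for all finite measures $\mu,\rho$ and $\pi=\mu+\rho$. Using the optimal strategy for $\mu$ shows that $L\le(1-\alpha)^{-1}$. By the Cauchy–Schwarz inequality, (15) extends to $h[\cdot]$. It therefore suffices to bound $L$.

If $\rho(\omega)\ge\pi(\omega)/4$, then (15) holds with $4H'$ in place of $L$. Assume the contrary. Use the optimal strategy for $\mu$ and, for $t\ge0$, put

$$M=\mu\Gamma,\qquad N'=\rho\Gamma\wedge tM,\qquad N''=\rho\Gamma-N'.$$

By superadditivity, $h[M+N']\le h[(1+t)M]-h[tM-N']\le h[M]+2H'tM(\omega)$. Combining this with Lemma 3.1(c) and (15),

$$h(\pi)-h(\mu)\le n|\rho|+2H'tM(\omega)+L\sqrt{N''(\omega)\,\pi\Gamma(\omega)}. \tag{16}$$

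Suppose first that $\pi(\omega1_B)\le\pi(\omega)/2$, and take $t=0$. By (14),

$$N''(\omega)\le(1+c)\rho(\omega),\qquad\pi\Gamma(\omega)\le(1-2c)\pi(\omega).$$

Otherwise $\mu(\omega1_B)\ge\pi(\omega)/4$, so $\mu(B)\ge\pi(\omega)/8$. Take $t=\rho(B)/\mu(B)$. Then $tM(\omega)\le16\rho(\omega)$. The restrictions of $\rho$ and $t\mu$ to $B$ have equal mass, so (13) gives $|N'|\ge\delta\rho(B)$. Therefore

$$N''(\omega)\le(1+c-\delta/2)\rho(\omega1_B)+(1-5c)\rho(\omega1_{B^c})\le(1-2c)\rho(\omega),$$

while $\pi\Gamma(\omega)\le(1+c)\pi(\omega)$.

In both cases the product under the root in (16) is at most $(1-c)\rho(\omega)\pi(\omega)$. Thus $L\le n+32H'+\sqrt{1-c}\,L$, which proves the lemma. $\square$

**Lemma 3.4.** $\sup_\alpha H_\alpha<\infty$.

**Proof.** Take $\varepsilon\in(0,1)$, then $n,T$ from Lemma 3.2, then $\theta\in(0,1)$. These will be fixed independently of $\alpha$. Suppose that $\theta H\ge n+1$; we derive a contradiction. Put

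$$h_0=\inf_{\pi\in\mathscr P(S)}\{h(\pi)+\theta H\pi(w)\},\qquad f(\mu)=h(\mu)+\theta H\mu(w)-h_0|\mu|.$$

The function $f$ is nonnegative, homogeneous and superadditive, hence monotone. Choose a probability measure $\mu$ with $f(\mu)\le1$, and use its optimal strategy. By Lemmas 3.1(a) and 3.2,

$$0\le f[\mu\Gamma]\le1+n+\theta H\big(b-\mu(w)/2\big)\le\theta H\big(2b-\mu(w)/2\big).$$

Thus $\mu(w)\le4b$ and $f[\mu\Gamma]\le2b\theta H$. Since $0\le f(\mu)\le1$, we also have $|h_0|\le9bH$.

For $\pi\in\mathscr P(S)$, let $M'=\pi\Gamma^0$ and $M=M'\wedge T\mu\Gamma$. Then $M'(w)\le2b\,\pi(w)$. Integrating (11) with respect to $\pi(dx)\mu(dx')$ gives $(M'-M)(w)\le5b\varepsilon\,\pi(w)$. By monotonicity of $f$,

$$h[M]\le f[M]+h_0|M|\le2bT\theta H+h_0+45b^2\varepsilon H\pi(w).$$

Lemma 3.1(b) gives $h(\pi)\le n+h[M']$, and (12) bounds $h[M']-h[M]$. In the other direction, $h(\pi)\ge h_0-\theta H\pi(w)$. Consequently

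$$|h(\pi)-h_0|\le K_2(T\theta+\sqrt\varepsilon)\,H\pi(w),$$

where $K_2$ depends only on $b$ and $K_1$. Apply this to $\pi$ and to $\delta_{x_*}$, where $h$ vanishes. We get

$$H\le K_2(1+w(x_*))(T\theta+\sqrt\varepsilon)\,H.$$

If first $\varepsilon$ and then $\theta$ were chosen small enough, this is impossible. So $H<(n+1)/\theta$. $\square$

For mixing plants we need a quantitative bound, in which the likelihood cost $T$ is paid only once.

**Lemma 3.5.** *Let the plant be $m$-mixing. Suppose that $\eta\ll Q_a$ for all $a$, and that $T\ge1$ makes the right side of* (10)*, with $n=m$, at most $1/8$ for all $x,\sigma$. Then*

$$\operatorname{osc}V_\alpha\le70\,mT\log(32T)\quad\text{on }\mathscr P(S),\text{ for every }\alpha.$$

**Proof.** In this proof $n=m$, $h(\mu)=V_\alpha(\mu)-|\mu|\inf_{\mathscr P(S)}V_\alpha$ and $H=\operatorname{osc}V_\alpha$. Thus $h$ is nonnegative and monotone. Mixing gives $|\Gamma^0(x)\wedge\Gamma^0(x')|\ge1/2$. By (10), for all $\sigma,x,x'$,

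$$|\Gamma^0(x)\wedge T\Gamma(x')|\ge3/8,\qquad|\Gamma(x)\wedge\Gamma(x')|\ge\delta:=1/(4T). \tag{17}$$

*Step 1: a Lipschitz bound.* Let $L<\infty$ be the least constant with $h(\mu+\rho)-h(\mu)\le L|\rho|$ for all $\mu,\rho$. For $\mu\ne0$, define $M,N',N''$ as in Lemma 3.3, with $t=|\rho|/|\mu|$. Then $|N''|\le(1-\delta)|\rho|$, and $h[M+N']\le(1+t)h[M]\le h[M]+H|\rho|$. For $\mu=0$ we simply have $h(\rho)\le H|\rho|$. By Lemma 3.1(c), $L\le m+H+(1-\delta)L$. Using monotonicity, we conclude that

$$|h(\pi)-h(\pi')|\le\delta^{-1}(m+H)\|\pi-\pi'\|. \tag{18}$$

*Step 2: exploiting a good component.* Let $j=\lceil8T\log(32T)\rceil$, so that $(1-\delta)^{j/2}\le\delta/8$. We claim that, for $\pi\in\mathscr P(S)$ and $0\le\mu\le\pi$,

$$h(\pi)\le h(\mu)+(1-|\mu|)H+2jm+(m+H)/8. \tag{19}$$

We may assume $q=|\mu|>0$. Use the optimal strategy for $\mu$, and let $\mu_i,\pi_i$ be the filters started at $\mu_0=\mu/q$ and $\pi_0=\pi$. Let $E$ denote expectation when $X_0$ has law $\mu_0$.

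A Markov kernel whose rows are pairwise within total variation distance $1-\delta$ contracts relative entropy by the factor $1-\delta$ (Del Moral et al., 2003). This fact, (17) and the chain rule give

$$E[D(\mu_m\|\pi_m)]\le D(\mu_0\Gamma\|\pi_0\Gamma)\le(1-\delta)D(\mu_0\|\pi_0).$$

The same holds conditionally in each later block, and $D(\mu_0\|\pi_0)\le\log(1/q)$. By Pinsker's inequality,

$$qE\|\mu_{jm}-\pi_{jm}\|\le q\sqrt{\tfrac12(1-\delta)^j\log(1/q)}\le\delta/8.$$

The law of the observations under $\pi$ dominates $q$ times their law under $\mu_0$. So Lemma 3.1(b) gives

$$h(\pi)\le jm+(1-q)H+qE[h(\pi_{jm})].$$

By (18), the last term is at most $qE[h(\mu_{jm})]+(m+H)/8$. By Lemma 3.1(a), $qE[h(\mu_{jm})]\le h(\mu)+jm$. This proves (19).

*Step 3: fictitious observations.* Choose $\mu\in\mathscr P(S)$ with $h(\mu)\le1$, and use its optimal strategy. For any $\pi$, let $M=\pi\Gamma^0\wedge T\mu\Gamma$. Then $|M|\ge3/8$ by (17), and $h[M]\le Th[\mu\Gamma]\le T(1+m)$. Disintegrate $M\le\pi\Gamma^0$ with respect to $\eta^{\otimes m}$, apply (19), and integrate. With Lemma 3.1(b) this gives

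$$h(\pi)\le m+T(1+m)+\tfrac58H+2jm+(m+H)/8.$$

Taking the supremum over $\pi$, we find $H/4\le m(9/8+2T+2j)\le17.5\,mT\log(32T)$. $\square$

## 4. Main results

**Theorem 4.1.** *Under* (A1)–(A3), *equation* (4) *has a solution $(V^*,\beta)$ on $\mathscr P_{\mathscr W}$. The function $V^*$ is concave, is continuous on each set $\{\pi:\pi(\mathscr W)\le r\}$, and satisfies $|V^*(\pi)|\le K_3\,\pi(\sqrt{\mathscr W})$. For every initial law in $\mathscr P_{\mathscr W}$, the optimal cost is $\beta$. There is a Borel minimizer $v$ in* (4)*, and $Z_n=v(\pi_n)$ is optimal.*

**Proof.** Put $G_\alpha(\pi,u)=h_\alpha[\pi p_u]=\int h_\alpha(\pi')\,\phi(\pi,u,d\pi')$. By (9),

$$h_\alpha(\pi)=\min_u\big[\bar k(\pi,u)-(1-\alpha)V_\alpha(\delta_{x_*})+\alpha G_\alpha(\pi,u)\big]. \tag{20}$$

On $\{\pi(\mathscr W)\le r\}\times U$, the moments $\pi p_u(w^2)$ are bounded. Hence the convergence in (8) holds there in the $w$-weighted variation norm too. Compare each of two measures $\pi p_u$, $\pi'p_{u'}$ with their minimum, using Lemmas 3.3 and 3.4. This shows that the $G_\alpha$ are equicontinuous on that set. Since $U$ is compact, (20) shows that the $h_\alpha$ are equicontinuous on $\{\pi(\mathscr W)\le r\}$. They are uniformly bounded there by Lemma 3.4.

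These sets are separable. A diagonal argument gives $\alpha(j)\to1$ along which $h_\alpha\to V^*$ pointwise on $\mathscr P_{\mathscr W}$ and $(1-\alpha)V_\alpha(\delta_{x_*})\to\beta$. By dominated convergence, $G_\alpha(\pi,u)\to\int V^*(\pi')\,\phi(\pi,u,d\pi')$. By equicontinuity, the convergence is uniform in $u$ and the limit is continuous in $u$. Thus (20) yields (4), and a Borel minimizer exists.

Iterating (4) under any strategy gives

$$\sum_{i<n}E[k(X_i,Z_i)]\ge n\beta+V^*(\pi_0)-E[V^*(\pi_n)],$$

with equality under $v$. The last term is bounded in $n$ by (A1). $\square$

**Theorem 4.2.** *Let $\lambda>0$.*

(i) *If* (R1) *holds, $\mathsf C<\lambda$ and $\mathsf R<\infty$, then* (4) *is solvable for every $\lambda$-stable plant. The optimal cost is the same for all initial laws in $\mathscr P_{\mathscr V}$, and is attained by a stationary function of the filter.*

(ii) *If $\mathsf C>\lambda$, there is a $\lambda$-stable plant with a countable state space for which* (4) *is not solvable.*

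(iii) *If the input alphabet is finite, then* (4) *is solvable for every $\lambda$-stable plant if and only if*

$$\mathsf C<\lambda\quad\text{and}\quad\mathsf R<\infty .$$

**Proof.** Part (i) follows from Lemma 2.1 and Theorem 4.1. If $\mathsf C>\lambda$, or if $A$ is finite and $\mathsf C=\lambda$, some finitely supported $\nu$ has $I(\nu)\ge\lambda$. Proposition 5.2 below then applies. If $A$ is finite and $\mathsf R=\infty$, use Proposition 5.1. $\square$

For an $m$-mixing plant, consider the infimum of $\operatorname{osc}V$ over bounded Borel solutions of (4), with $\inf\emptyset=\infty$. Let $\mathscr H(m)$ be the supremum of this quantity over all $m$-mixing plants.

If $(V,\beta)$ is such a solution, then $V-\sup V+\beta/(1-\alpha)$ is a subsolution of (9), and $V-\inf V+\beta/(1-\alpha)$ is a supersolution. So $V_\alpha$ lies between them, and

$$\operatorname{osc}V_\alpha\le2\operatorname{osc}V. \tag{21}$$

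**Theorem 4.3.** (i) *For every sensor, $\liminf_m m^{-1}\log\mathscr H(m)\ge\mathsf R$. Plants with finite state and control spaces suffice for this bound.*

(ii) *If $\mathsf R<\infty$, then $\mathscr H(m)$ is finite for every $m$ and grows at most exponentially.*

(iii) *If* (R2) *holds, in particular if the input alphabet is finite, then*

$$\lim_{m\to\infty}\frac1m\log\mathscr H(m)=\mathsf R .$$

**Proof.** For $\mathsf R>0$, (i) follows from (21) and Proposition 5.3 below. For $\mathsf R=0$, a plant with i.i.d. binary states and $k(x,u)=x$ shows that $\mathscr H(m)\ge1$.

Let $\mathsf R<\infty$, and choose $\eta$ with $d=\sup_aD(\eta\|Q_a)<\infty$. Theorem 4.1 applies with $\mathscr W=1$, and its solution inherits any uniform bound on $\operatorname{osc}V_\alpha$. By (7) and Markov's inequality, Lemma 3.5 applies with $\log T=8m(d+1)$. This proves (ii).

For (iii) we may assume $\mathsf R<\infty$. Take $\eta$ as in (R2) and $\varepsilon>0$. Choose $t$ with

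$$\sup_a\int|\ell(a,y)|\,1\{|\ell(a,y)|>t\}\,\eta(dy)\le\varepsilon/16.$$

Split each term $\ell(\xi_i,Y_i)$ according to whether its modulus exceeds $t$. Under $\mathsf P^0$, the sum of the large parts exceeds $m\varepsilon$ with probability at most $1/16$. Each small part has conditional mean at most $d+\varepsilon$, given $\xi_i$ and the past. By Chebyshev's inequality for martingales, the sum of the small parts exceeds $m(d+2\varepsilon)$ with probability at most $t^2/(m\varepsilon^2)$.

These bounds do not depend on the plant or the strategy. So for large $m$, Lemma 3.5 applies with $\log T=m(d+3\varepsilon)$. Let $\varepsilon\downarrow0$ and $d\downarrow\mathsf R$. $\square$

**Corollary 4.1.** *Let $Q_a$ be the normal law with mean $a$ and identity covariance, where $a$ ranges over a compact subset of a Euclidean space. Let $\varrho$ be the radius of the smallest ball containing this set. Then* (4) *is solvable for all $\lambda$-stable plants if $\mathsf C<\lambda$, and not for all of them if $\mathsf C>\lambda$. Moreover $m^{-1}\log\mathscr H(m)\to\varrho^2/2$, and for every $m$,*

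$$\mathscr H(m)\le70\,mT\log(32T),\qquad\log T=\tfrac12\varrho^2m+\varrho\sqrt{8m}.$$

**Proof.** If $D(\eta\|Q_a)$ is finite, then $\eta$ has a mean $\bar\eta$, and $D(\eta\|Q_a)\ge|\bar\eta-a|^2/2$. So $\mathsf R\ge\varrho^2/2$. Now let $\eta$ be normal with identity covariance and mean at the centre of the ball. Under $\eta$, $\ell(a,\cdot)$ has mean at most $\varrho^2/2$ and variance at most $\varrho^2$. Also $\int(dQ_a/d\eta)^2d\eta\le e^{\varrho^2}$. Thus $\mathsf R=\varrho^2/2$, and (R1) and (R2) hold. Chebyshev's inequality shows that the stated $T$ can be used in Lemma 3.5. $\square$

**Remark.** A bound linear in the mixing time therefore does hold while $\varrho^2m$ stays bounded. For a fixed sensor, $\mathsf R=0$ only if all the $Q_a$ coincide. The binary symmetric sensor with error probability $\epsilon$ has $\mathsf R=-\log(2\sqrt{\epsilon(1-\epsilon)})$. A sensor which erases its input with probability $\epsilon$ has $\mathsf R=\log(1/\epsilon)$.

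## 5. Counterexamples

In the first three examples the plant draws random letters, reads out its current letter, and tests whether the control reflects it. Poor performance leads to an absorbing state $\dagger$, where the read-out is arbitrary. The cost is $1$ at $\dagger$ and $0$ elsewhere.

**Proposition 5.1.** *If $A$ is finite and $\mathsf R=\infty$, there is a finite mixing plant whose optimal cost* (3) *depends on the initial state. For this plant,* (4) *has no bounded solution.*

**Proof.** Let $q_a$ be the density of $Q_a$ with respect to $\sum_{a'}Q_{a'}$. Then $\min_aq_a=0$ almost everywhere. Otherwise the law with density proportional to $\min_aq_a$ would show that $\mathsf R<\infty$.

Take $S=A\cup\{\dagger\}$ and $U=A$. From $a$, the plant moves to $\dagger$ if $u=a$, and otherwise to a uniform letter. In open loop it avoids $\dagger$ up to time $n$ with probability at most $(1-1/|A|)^{n-1}$, so it is mixing.

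Starting from a known letter, choose $Z_0\ne X_0$ and then $Z_n$ with $q_{Z_n}(Y_n)=0$. Almost surely $Z_n\ne X_n$ for all $n$. The optimal cost is thus $0$ from a letter and $1$ from $\dagger$. By (21), there is no bounded solution. $\square$

Pairwise overlap of the laws $Q_a$ is therefore not enough. An example is the sensor on three letters that returns one of the other two at random.

**Proposition 5.2.** *If $I(\nu)\ge\lambda$ for some finitely supported $\nu$, there is a countable $\lambda$-stable plant for which* (4) *is not solvable.*

**Proof.** Let $F$ be the support of $\nu$ and $U=\mathscr P(F)$. A state is a pair $(a,z)$ of a letter in $F$ and a population size. All pairs with $z=0$ are identified with $\dagger$. Under the control $u$, each individual is independently replaced by a geometric number of offspring, with values in $\{0,1,\dots\}$ and mean

$$e^{-\lambda}u(a)/\nu(a).$$

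A new letter is drawn independently from $\nu$. This kernel is continuous in total variation.

In open loop, the mean population is multiplied by exactly $e^{-\lambda}$ at each step after the first. Hence $E[z_n]\le z_0e^{-\lambda n}/\min_F\nu$. So (5) and (6) hold with $\mathscr V=1+z$.

Now start with one individual, take $Z_0=\nu$, and let $Z_n$ be the posterior law of the $n$th letter given $Y_n$, for the prior $\nu$. With positive probability $z_1=1$. From then on the population is a branching process whose offspring means $\theta_1,\theta_2,\dots$ are i.i.d., with

$$E[\log\theta_1]=I(\nu)-\lambda\ge0.$$

Put $\Pi_j=\theta_1\cdots\theta_j$ and $\Pi_0=1$. The generating function $f$ of a geometric law with mean $\theta$ satisfies $(1-f(s))^{-1}=1+\theta^{-1}(1-s)^{-1}$. By composition, as in Kozlov (1976), the probability of surviving $n$ further generations is

$$E\Big[\Big(\sum_{j=0}^n\Pi_j^{-1}\Big)^{-1}\Big]=E\Big[\frac{\Pi_n}{\Pi_0+\dots+\Pi_n}\Big]. \tag{22}$$

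The equality follows by reversing the order of $\theta_1,\dots,\theta_n$. A random walk with nonnegative mean has a nonnegative limit superior, so $\sum_n\Pi_n=\infty$ almost surely. By the Abel–Dini theorem, the ratios on the right of (22) also have infinite sum. Under this strategy, then,

$$\sum_n\mathsf P(X_n\ne\dagger)=\infty. \tag{23}$$

Suppose (4) has a solution with $|V(\pi)|\le K_4\pi(\mathscr V)$. Evaluating at $\delta_\dagger$ gives $\beta=1$. Iteration under any strategy gives

$$V(\pi_0)\le-\sum_{i<n}\mathsf P(X_i\ne\dagger)+E[V(\pi_n)].$$

In open loop $E[\mathscr V(X_n)]\to1$, so $V\le K_4$ on all of $\mathscr P_{\mathscr V}$. Using the strategy of (23) now gives $V(\pi_0)=-\infty$, a contradiction. $\square$

**Proposition 5.3.** *Let $0<c<\mathsf R$. For all large $m$ there are a finite $m$-mixing plant and an $\alpha$ with $\operatorname{osc}V_\alpha\ge\exp(cm-O(\sqrt m))$.*

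**Proof.** Take $F,\nu,U,\chi,s$ from Lemma A.2. Let $s_0\ge1$ be a bound for $|s|$, and put $n=m-1$. Apart from $\dagger$, a state is $(a,s_1,\dots,s_{n-1})$, where $a\in F$ and the $s_i$ lie in the range of $s$.

Under the control $u$, the plant computes the score $s_n=s(a,u)$. If $s_1+\dots+s_n<2s_0\sqrt n$, it moves to $\dagger$. Otherwise it moves to $(a',s_2,\dots,s_n)$, with $a'$ drawn from $\nu$.

In open loop, the scores of the letters drawn at times $1,\dots,n$ are independent and centred. By Chebyshev's inequality, $X_m=\dagger$ with probability at least $3/4$ from every state. So the plant is $m$-mixing.

Now take $Z_i=\chi(Y_i)$. To start the process, draw independent pairs $(a_i,Y_i)$, $-n<i\le0$, with law $\nu(a)Q_a(dy)$. Let $X_0$ consist of $a_0$ and the scores $s(a_i,\chi(Y_i))$, $i<0$. Until absorption, each test concerns a window of $n$ terms of an i.i.d. sequence of scores. By Lemma A.2 and Markov's inequality, a given window fails with probability at most

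$$\varepsilon=\exp(2s_0\sqrt n-cn).$$

Thus $\mathsf P(X_i=\dagger)\le i\varepsilon$. For some realization $x$ of $X_0$, it follows that $V_\alpha(\delta_x)\le\varepsilon/(1-\alpha)^2$. But $V_\alpha(\delta_\dagger)=1/(1-\alpha)$. Choosing $1-\alpha=2\varepsilon$ gives $\operatorname{osc}V_\alpha\ge1/(4\varepsilon)$. $\square$

In these examples, feedback keeps the plant itself from mixing. The last example is a noisy version of Kaijser's. Its plant couples quickly under every control, and what persists is the controller's knowledge.

**Proposition 5.4.** *Suppose two letters, called $0$ and $1$, satisfy $\kappa:=\int\sqrt{dQ_0\,dQ_1}\in(0,1)$. For all large $m$ there is a finite plant with the following properties.*

(i) *Two copies with independent noises, driven by any common nonanticipative control, meet in mean time at most $17m$.*

(ii) *For some $\alpha$, $\operatorname{osc}V_\alpha\ge\kappa^{-m}/16$.*

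**Proof.** A state is $(j,b,a)\in\{1,\dots,m\}\times\{0,1\}^2$, and the read-out is $a$. A control consists of a command, 'go' or 'wait', and a guess of $b$. The cost is the indicator of a wrong guess. With $*$ denoting a fresh fair bit, the next state is as follows.

| | $j<m$ | $j=m$ |
|---|---|---|
| wait | $(j+1,b,a)$ | $(m,*,*)$ |
| go | $(1,*,*)$ | $(1,b\oplus a,*)$ |

The clocks $j$ of the two copies agree from time $m$ on. After that, fresh bits are drawn at least once in any $m$ steps. After a draw, the two values of $b\oplus a$ agree with probability $1/2$. If they do, the copies meet at the next draw with probability at least $1/4$, whatever the commands. The mean meeting time is therefore at most $m+8\cdot2m$.

If $b$ is initially uniform and $(j,a)$ is fixed, then $b$ stays uniform and independent of the observations. The discounted cost is $1/(2(1-\alpha))$ under every strategy.

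From $(m,0,0)$, say 'go' exactly at multiples of $m$. Each bit $a$ is then observed $m$ times before it is added to $b$. Its maximum likelihood estimate is wrong with probability at most $\kappa^m$. So $b$ can be guessed at time $i$ with error probability at most $i\kappa^m$, for a discounted cost of at most $\kappa^m/(1-\alpha)^2$. Take $1-\alpha=4\kappa^m$. $\square$

## Appendix A

**Lemma A.1.** *If* (R1) *holds and $\mathsf C<\lambda$, there are $\eta$, $t>0$ and $c\in(0,\lambda)$ such that $Q_a\ll\eta$ and $\int(dQ_a/d\eta)^{1+t}d\eta\le e^{tc}$ for all $a$.*

**Proof.** Choose $\eta_1$ with $\sup_aD(Q_a\|\eta_1)<\lambda$, and put $\eta=(1-\varepsilon)\eta_1+\varepsilon\eta_0$. Since $D(Q_a\|\eta)\le D(Q_a\|\eta_1)-\log(1-\varepsilon)$, we can fix $\varepsilon>0$ so that $d=\sup_aD(Q_a\|\eta)<\lambda$.

Let $\psi_a=\log(dQ_a/d\eta)$. Then $Q_a(e^{-\psi_a})\le1$, and $Q_a(e^{t_0\psi_a})$ is bounded in $a$ because $\eta\ge\varepsilon\eta_0$. Taylor's formula gives $Q_a(e^{t\psi_a})\le1+td+O(t^2)$ as $t\downarrow0$, uniformly in $a$. Take $c\in(d,\lambda)$ and $t$ small. $\square$

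The next lemma is a form of the minimax formula for $\mathsf R$; compare Girardi et al. (2025).

**Lemma A.2.** *Let $0<c<\mathsf R$. There are a finite set $F\subset A$, a law $\nu$ on $F$, a finite set $U$, a Borel map $\chi:W\to U$ and a real function $s$ on $F\times U$ such that*

$$\sum_a\nu(a)s(a,u)=0\ \text{ for all }u,\qquad\sum_a\nu(a)\int e^{-s(a,\chi(y))}Q_a(dy)\le e^{-c}.$$

**Proof.** Fix $c'\in(c,\mathsf R)$. The sets $\{\eta:D(\eta\|Q_a)\le c'\}$ are weakly compact (Dupuis and Ellis, 1997, Lemma 1.4.3) and have empty intersection. So the intersection over some finite $F$ is empty. Consequently the set

$$\mathscr Z=\{z\in\mathbb R^F:\text{ for some }\eta,\ D(\eta\|Q_a)\le z_a\text{ for all }a\in F\}$$

does not contain $(c',\dots,c')$. It is convex and closed under increasing coordinates. By separation, some $\nu\in\mathscr P(F)$ satisfies $\sum_a\nu(a)z_a\ge c'$ on $\mathscr Z$; this is vacuous if $\mathscr Z$ is empty. Mixing $\nu$ slightly with the uniform law, we may assume that it has full support and that $\sum_a\nu(a)z_a>c$ on $\mathscr Z$.

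Let $\zeta=\sum_{a\in F}Q_a$, $q_a=dQ_a/d\zeta\in[0,1]$ and $G=\prod_aq_a^{\nu(a)}$. We claim that $\zeta(G)<e^{-c}$. This is clear if $\zeta(G)=0$. Otherwise put $\eta=G\zeta/\zeta(G)$. The functions $G\log G$ and $G\log q_a$ are bounded on $\{G>0\}$, so all the $D(\eta\|Q_a)$, $a\in F$, are finite. Hence

$$c<\sum_a\nu(a)D(\eta\|Q_a)=-\log\zeta(G).$$

For a large integer $j$, put $\tilde q_a=(\lfloor jq_a\rfloor+1)/j$ and $\tilde G=\prod_a\tilde q_a^{\nu(a)}$. By bounded convergence, $\zeta(\tilde G)\le e^{-c}$. Let $\chi(y)=(\tilde q_a(y))_{a\in F}$, let $U$ be its range, and set

$$s(a,u)=\log u_a-\sum_{a'}\nu(a')\log u_{a'}.$$

The first required identity is immediate. The second follows from $\int e^{-s(a,\chi)}dQ_a=\zeta(\tilde Gq_a/\tilde q_a)\le\zeta(\tilde G)$. $\square$

## References

Bertsekas, D.P., Shreve, S.E., 1978. Stochastic Optimal Control: The Discrete-Time Case. Academic Press, New York.

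Borkar, V.S., 2000. Average cost dynamic programming equations for controlled Markov chains with partial observations. SIAM J. Control Optim. 39, 673–681.

Borkar, V.S., 2003. Dynamic programming for ergodic control with partial observations. Stochastic Process. Appl. 103, 293–310.

Borkar, V.S., 2007. Dynamic programming for ergodic control of Markov chains under partial observations: a correction. SIAM J. Control Optim. 45, 2299–2304.

Borkar, V.S., Budhiraja, A., 2004. A further remark on dynamic programming for partially observed Markov processes. Stochastic Process. Appl. 112, 79–93.

Chatterjee, K., Lurie, D., Saona, R., Ziliotto, B., 2024. Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583.

Chatterjee, K., Lurie, D., Saona, R., Ziliotto, B., 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

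Clark, J.M.C., Ocone, D.L., Coumarbatch, C., 1999. Relative entropy and error bounds for filtering of Markov processes. Math. Control Signals Systems 12, 346–360.

Del Moral, P., Ledoux, M., Miclo, L., 2003. On contraction properties of Markov kernels. Probab. Theory Related Fields 126, 395–420.

Demirci, Y.E., Kara, A.D., Yüksel, S., 2024. Average cost optimality of partially observed MDPs: contraction of nonlinear filters and existence of optimal solutions and approximations. SIAM J. Control Optim. 62, 2859–2883.

Dupuis, P., Ellis, R.S., 1997. A Weak Convergence Approach to the Theory of Large Deviations. Wiley, New York.

Feinberg, E.A., Kasyanov, P.O., Zgurovsky, M.Z., 2022. Markov decision processes with incomplete information and semiuniform Feller transition probabilities. SIAM J. Control Optim. 60, 2488–2513.

Girardi, F., Oufkir, A., Regula, B., Tomamichel, M., Berta, M., Lami, L., 2025. Umlaut information. Preprint.

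Hairer, M., Mattingly, J.C., 2011. Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI. Birkhäuser, Basel, pp. 109–117.

Hairer, M., Mattingly, J.C., Scheutzow, M., 2011. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Related Fields 149, 223–259.

Hsu, S.-P., 2026. Coupled projective accessibility for average-cost POMDPs. arXiv:2612.09528.

Hsu, S.-P., Chuang, D.-M., Arapostathis, A., 2006. On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. Systems Control Lett. 55, 165–173.

Kaijser, T., 1975. A limit theorem for partially observed Markov chains. Ann. Probab. 3, 677–696.

Kelly, J.L., 1956. A new interpretation of information rate. Bell System Tech. J. 35, 917–926.

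Kemperman, J.H.B., 1974. On the Shannon capacity of an arbitrary channel. Indag. Math. (Proc.) 77, 101–115.

Kozlov, M.V., 1976. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. Theory Probab. Appl. 21, 791–804.

Platzman, L.K., 1980. Optimal infinite-horizon undiscounted control of finite probabilistic systems. SIAM J. Control Optim. 18, 362–380.

Runggaldier, W.J., Stettner, L., 1994. Approximations of Discrete Time Partially Observed Control Problems. Giardini, Pisa.

Shannon, C.E., Gallager, R.G., Berlekamp, E.R., 1967. Lower bounds to error probability for coding on discrete memoryless channels I. Inform. Control 10, 65–103.

Tatikonda, S., Mitter, S., 2004. Control over noisy channels. IEEE Trans. Automat. Control 49, 1196–1201.

van Handel, R., 2009. The stability of conditional Markov processes and Markov chains in random environments. Ann. Probab. 37, 1876–1925.
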